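\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defini}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{Smooth functions of Matsumoto--Yor type:\\ a short proof of the classification in the non-exponential case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudou and Vallois stated that, under smoothness assumptions, exactly four classes of decreasing bijections $f$ of $(0,\infty)$ admit independent positive random variables $X$ and $Y$ for which $f(X+Y)$ and $f(X)-f(X+Y)$ are independent. The statement needs one correction: $Y$ must be required to be non-exponential, since otherwise every smooth $f$ qualifies. We give a short, elementary proof of the corrected theorem. We assume that $f$ is three times differentiable with $f'<0$ and that the densities are positive and twice differentiable. The original assumption that $1/f'$ is a power series is not needed. The four classes are treated together, and a single formula gives all the associated laws with such densities.
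\end{abstract}

\section{Introduction}

Let $a,b,c>0$. Let $X$ have the generalized inverse Gaussian (GIG) density proportional to $x^{-b-1}e^{-ax-c/x}$ on $(0,\infty)$, and let $Y$ be independent of $X$, with the gamma law $\gamma(b,a)$, whose density is proportional to $y^{b-1}e^{-ay}$. The \emph{Matsumoto--Yor property} says that
\begin{equation}\label{UV}
U=f(X+Y),\qquad V=f(X)-f(X+Y)
\end{equation}
are independent when $f(x)=1/x$. We recall what is known about (\ref{UV}).

\begin{enumerate}
\item[\textbf{(1)}] The property goes back to Matsumoto and Yor \cite{MY}. Letac and Weso{\l}owski \cite{LW} obtained it for all values of the parameters and showed that it characterizes the GIG and gamma laws. See \cite{KL} for a survey.

\item[\textbf{(2)}] Koudou and Vallois \cite{KV} asked which decreasing bijections $f$ of $(0,\infty)$ can replace $1/x$. Their main result \cite[Theorem~2.2]{KV} lists four classes. It assumes that $X$ and $Y$ have positive, twice differentiable densities, that $f$ is three times differentiable, and that
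\begin{equation}\label{series}
1/f'(x)=\sum_{n\ge1}a_nx^n,\qquad x>0.
\end{equation}
For $f$ already on the list, the laws were characterized under weaker assumptions in \cite{KV2}. Sasada and Uozumi \cite{SU} related the corresponding transformations to Yang--Baxter maps.

\item[\textbf{(3)}] Gyotoku \cite[Example~15]{Gy} observed, in a real-analytic setting, that a class of transformations generalizing (\ref{UV}) always preserves a two-parameter family of product measures, in which $Y$ and $V$ are exponential.
\end{enumerate}

The family in (3) shows that the theorem in (2) is false as printed: $f(x)=x^{-2}$ is a counterexample (Remark~\ref{counter}). The gap is in \cite[Lemma~3.4]{KV}, which divides by $(\log p_Y)''$, where $p_Y$ is the density of $Y$. That proof thus tacitly assumes that $(\log p_Y)''$ has no zero. We assume only that it is not identically zero, that is, that $Y$ is not exponential. With this necessary correction we prove both directions of the theorem, without (\ref{series}). We also describe the exponential case completely, so every situation allowed by the hypotheses of \cite{KV} is covered.

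The only earlier proof of the classification that we know is the original one. It derives a delay equation for $1/f'$, expands it in a double power series, and solves the resulting binomial recursions for the $a_n$ in several cases. The integration and the converse are then handled class by class. We keep three ideas from it: taking a mixed derivative of a log-density, working with $1/f'$, and the delay equation, which is (\ref{delay}) below and \cite[(3.16)]{KV}. The simplifications are the following.

\begin{enumerate}
\item[(a)] The mixed derivative is taken in the variables $x$ and $x+y$. This removes the densities of $X$ and $U$ at once and leaves an identity with two terms.
\item[(b)] Differentiating the delay equation once lets us eliminate its unknown coefficient. It follows that $w=-1/f'$ satisfies $w''=\lambda w+\mu$ with constant $\lambda,\mu$. These few lines (Lemma~\ref{lemode}) replace all the work with series.
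\item[(c)] The four classes are the solutions of a single equation, (\ref{curve}). One integral gives necessity and one identity gives sufficiency.
\end{enumerate}

Reduction to a linear equation with constant coefficients is a familiar strategy for functional equations. The closest instance we know is due to Kiss and P\'ales \cite{KP}. They solve
\[
G\bigl(\ell(x)-\ell(y)\bigr)=H\Bigl(\frac{x+y}{2}\Bigr)-\frac{H(x)+H(y)}{2}
\]
by showing that $1/\ell'$ satisfies such a linear equation unless $H$ is affine. Point (c) builds on the remark in \cite[Section~2.2]{KV} that the fourth class is homographic in exponential coordinates. No result of these papers is used in our proofs.

Section~\ref{sec2} contains the statements. Section~\ref{sec3} shows that the list is complete. Section~\ref{sec4} proves the converse and identifies the laws.

\section{Main results}\label{sec2}

\begin{defini}
(1) A decreasing bijection $f$ of $(0,\infty)$ is \emph{smooth} if it is three times differentiable and $f'<0$. We write $g=f^{-1}$.

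(2) A pair $(X,Y)$ of independent positive random variables is \emph{regular} if $X$ and $Y$ have densities $p_X$ and $p_Y$ that are positive and twice differentiable on $(0,\infty)$.

(3) Following \cite{KV}, we call $f$ an \emph{LWMY} (Letac--Weso{\l}owski--Matsumoto--Yor) \emph{function with respect to} $(X,Y)$ if the variables $U$ and $V$ in (\ref{UV}) are independent.
\end{defini}

Condition (\ref{series}) presupposes that $f'$ has no zero, so every $f$ allowed in \cite[Theorem~2.2]{KV} is smooth in our sense. The four model functions are
\[
f_0(x)=\frac1x,\qquad f_1(x)=\frac1{e^x-1},\qquad g_1(x)=\log\frac{1+x}{x},\qquad
f^*_\delta(x)=\log\frac{e^x+\delta-1}{e^x-1},
\]
where $\delta>0$. For real $\theta$ and $t>0$, put
\[
E_\theta(t)=\frac{e^{\theta t}-1}{\theta}\quad(\theta\ne0),\qquad E_0(t)=t.
\]

\begin{theo}\label{main}
For a smooth decreasing bijection $f$ of $(0,\infty)$, the following are equivalent.
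\begin{enumerate}
\item[\textup{(i)}] $f$ is an LWMY function with respect to some regular pair $(X,Y)$ in which $Y$ is not exponentially distributed.
\item[\textup{(ii)}] There are $\alpha,\beta\ge0$ and $\kappa>0$ such that
\begin{equation}\label{curve}
E_\alpha(f(x))\,E_\beta(x)=\kappa,\qquad x>0.
\end{equation}
\item[\textup{(iii)}] $f(x)=A\,h(Bx)$, where $A,B>0$ and $h$ is $f_0$, $f_1$, $g_1$, or $f_\delta^*$ for some $\delta>0$.
\end{enumerate}
\end{theo}

The equivalence of (ii) and (iii) is seen by solving (\ref{curve}) for $f(x)$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cc}
 & \beta=0 & \beta>0\\ \hline
\alpha=0 & \kappa f_0(x) & \kappa\beta\, f_1(\beta x)\\
\alpha>0 & \quad\alpha^{-1}g_1\bigl(x/(\alpha\kappa)\bigr)\quad & \quad\alpha^{-1}f^*_{\alpha\beta\kappa}(\beta x)\quad
\end{array}
\]
As the parameters vary, each entry runs through exactly one of the four classes in (iii).

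To describe the laws, put
\begin{equation}\label{PQ}
P(y)=E_{-\beta}(y)^{b-1}e^{-ay},\qquad Q(v)=E_{-\alpha}(v)^{b-1}e^{-cv}.
\end{equation}
If $f$ satisfies (\ref{curve}), then $\alpha$ and $\beta$ are taken from that equation. When $b=1$ they play no role, and (\ref{PQ}) makes sense for any $f$.

\begin{theo}\label{laws}
Let $f$ be a smooth decreasing bijection of $(0,\infty)$. The regular pairs with respect to which $f$ is an LWMY function are exactly those with densities
\begin{equation}\label{lawXY}
p_X(x)\propto|f'(x)|\,e^{-ax}\,Q(f(x)),\qquad p_Y(y)\propto P(y),
\end{equation}
where $a,b,c>0$, and where $b=1$ if $f$ lies outside the four classes. For these pairs,
\begin{equation}\label{lawUV}
p_U(u)\propto|g'(u)|\,e^{-cu}\,P(g(u)),\qquad p_V(v)\propto Q(v).
\end{equation}
\end{theo}

\begin{rem}\label{counter}
The case $b=1$ is the family of \cite[Example~15]{Gy}. It shows that the condition on $Y$ in (i) cannot be dropped, even under (\ref{series}). Take
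\[
f(x)=x^{-2},\qquad p_X(x)\propto x^{-3}e^{-x-1/x^2},\qquad p_Y(y)=e^{-y}.
\]
Then $1/f'(x)=-x^3/2$, the pair is regular, and $U$ and $V$ are independent by Theorem~\ref{laws}. But $f$ is in none of the four classes. Indeed, $E_\theta(t)\ge t$ for $\theta\ge0$, so (\ref{curve}) forces $f(x)\le\kappa/x$.
\end{rem}

\begin{rem}
Theorem~\ref{laws} contains the laws found in \cite[Theorems~2.4 and~2.14]{KV}.

(1) For $f=f_0$, (\ref{lawXY}) is the GIG--gamma pair of the Introduction.

(2) For $f=f_1$, $e^{-Y}$ is $\mathrm{Beta}(a,b)$ and $V$ is $\gamma(b,c)$. The variable $U$ has the Kummer law $K^{(2)}(a,b,c)$, with density proportional to $u^{a-1}(1+u)^{-a-b}e^{-cu}$. The density of $U+V=f_1(X)$ is proportional to $t^{a+b-1}(1+t)^{-a}e^{-ct}$. This gives the convolution formula $K^{(2)}(a,b,c)*\gamma(b,c)=K^{(2)}(a+b,-b,c)$ of \cite{KV}.

(3) For $f=f^*_\delta$, $e^{-Y}$ is $\mathrm{Beta}(a,b)$, and the density of $e^{-X}$ on $(0,1)$ is proportional to $s^{a+b-1}(1-s)^{c-1}(1+(\delta-1)s)^{-b-c}$.
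\end{rem}

\section{Determination of the smooth LWMY functions}\label{sec3}

From now on $f$ is a smooth decreasing bijection of $(0,\infty)$, and $w=-1/f'$. The function $w$ is positive and twice differentiable. We have $f(0+)=\infty$ and $f(\infty)=0$, so
\begin{equation}\label{fint}
f(x)=\int_x^\infty\frac{dt}{w(t)}.
\end{equation}
Since this integral converges, $w$ is not periodic:
\begin{equation}\label{nonper}
\text{for every $y>0$ there is $x>0$ such that $w(x+y)\ne w(x)$.}
\end{equation}

The letters $x,y,z,u,v$ are linked by
\[
z=x+y,\qquad u=f(z),\qquad v=f(x)-f(z),
\]
so that $x=g(u+v)$ and $z=g(u)$. The map $(x,y)\mapsto(u,v)$ is a diffeomorphism of $(0,\infty)^2$ whose Jacobian has absolute value $f'(x)f'(z)$. Hence, for a regular pair, $(U,V)$ has the density
\begin{equation}\label{joint}
p(u,v)=p_X(x)\,p_Y(y)\,w(x)\,w(z).
\end{equation}

\begin{lemma}\label{lemkey}
Let $f$ be an LWMY function with respect to a regular pair $(X,Y)$. Then $U$ and $V$ have positive, twice differentiable densities with $p(u,v)=p_U(u)p_V(v)$ everywhere. The functions $\phi=\log p_Y$ and $\psi=\log p_V$ satisfy
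\begin{equation}\label{key}
\phi''(y)\,w(x)\,w(z)=\psi''(v),\qquad x,y>0.
\end{equation}
\end{lemma}

\begin{proof}
By independence, $p(u,v)p(u',v')=p(u,v')p(u',v)$ almost everywhere, hence everywhere by continuity. Taking $u'=v'=1$ gives the first assertion, with $p_U\propto p(\cdot,1)$ and $p_V\propto p(1,\cdot)$. The logarithm of (\ref{joint}) now reads
\[
\log\bigl(p_X(x)w(x)\bigr)+\phi(z-x)+\log w(z)=\log p_U(f(z))+\psi\bigl(f(x)-f(z)\bigr)
\]
for $0<x<z$. Differentiating in $x$ and then in $z$ gives $-\phi''(y)=-\psi''(v)f'(x)f'(z)$, which is (\ref{key}).
\end{proof}

\begin{lemma}\label{lemdelay}
In the setting of Lemma~\ref{lemkey}, suppose that $Y$ is not exponential. Then $\phi''$ has no zero and is differentiable, and $q=-\phi'''/\phi''$ satisfies
\begin{equation}\label{delay}
w'(x)+w'(x+y)=q(y)\bigl(w(x+y)-w(x)\bigr),\qquad x,y>0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\phi''(y_0)=0$. The continuous function $x\mapsto f(x)-f(x+y_0)$ tends to $\infty$ at $0$ and to $0$ at $\infty$, so it takes every positive value. By (\ref{key}), $\psi''\equiv0$, and then $\phi''\equiv0$. This makes $Y$ exponential, a contradiction.

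Now keep $v$ fixed and let $u$ vary. Since $g'=-w\circ g$,
\[
\partial_ux=-w(x),\qquad \partial_uz=-w(z),\qquad \partial_uy=w(x)-w(z).
\]
Given $y_0>0$, (\ref{nonper}) provides a point $(u_0,v_0)$ at which $y=y_0$ and $\partial_uy\ne0$. Near that point, on the line $v=v_0$, the variable $u$ is a $C^1$ function of $y$, and so are $x$ and $z$. Hence $\phi''(y)=\psi''(v_0)/(w(x)w(z))$ is differentiable at $y_0$.

We may therefore take the logarithmic derivative of (\ref{key}) in $u$, at any point. The result is
\[
-q(y)\bigl(w(x)-w(z)\bigr)-w'(x)-w'(z)=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemode}
If \textup{(\ref{delay})} holds for some function $q$, then $w''=\lambda w+\mu$ for some constants $\lambda$ and $\mu$.
\end{lemma}

\begin{proof}
Differentiate (\ref{delay}) in $x$, with $y$ fixed:
\[
w''(x)+w''(z)=q(y)\bigl(w'(z)-w'(x)\bigr).
\]
Multiply by $w(z)-w(x)$ and use (\ref{delay}) to remove $q$:
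\[
\bigl(w''(x)+w''(z)\bigr)\bigl(w(z)-w(x)\bigr)=w'(z)^2-w'(x)^2 .
\]
With $R=(w')^2-ww''$, this says
\begin{equation}\label{bilinear}
w(z)\,w''(x)-w''(z)\,w(x)=R(z)-R(x).
\end{equation}
Both sides are antisymmetric in $(x,z)$, so (\ref{bilinear}) holds for all $x,z>0$. By (\ref{nonper}) there are $z_1,z_2$ with $w(z_1)\ne w(z_2)$. Subtracting the two corresponding instances of (\ref{bilinear}) gives
\[
\bigl(w(z_1)-w(z_2)\bigr)\,w''(x)=\bigl(w''(z_1)-w''(z_2)\bigr)\,w(x)+R(z_1)-R(z_2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textup{(i)}$\Rightarrow$\textup{(ii)} in Theorem~\ref{main}]
By the three lemmas, $w''=\lambda w+\mu$ on $(0,\infty)$. Extend $w$ to a solution on $\mathbb R$. If $\lambda<0$, every solution is periodic, which (\ref{nonper}) excludes. So $\lambda=\beta^2$ with $\beta\ge0$. Moreover $w(0)=0$, since otherwise $f'=-1/w$ would be bounded near $0$, whereas $f(0+)=\infty$.

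Thus $w$ lies in the two-dimensional space of solutions of $w'''=\beta^2w'$ that vanish at $0$. Write $E=E_\beta$. The functions $E/E'$ and $E^2/E'$ form a basis of this space: they are $x$ and $x^2$ if $\beta=0$, and $(1-e^{-\beta x})/\beta$ and $(e^{\beta x}-2+e^{-\beta x})/\beta^2$ if $\beta>0$. Therefore
\[
w=\frac{\alpha E+\rho E^2}{E'}
\]
for some real $\alpha$ and $\rho$. Since $w>0$, $E'>0$ and $E$ maps $(0,\infty)$ onto itself, we have $\alpha,\rho\ge0$. The substitution $s=E(t)$ in (\ref{fint}) gives
\[
f(x)=\int_{E(x)}^\infty\frac{ds}{\alpha s+\rho s^2}.
\]
The integral is finite, so $\rho>0$. With $\kappa=1/\rho$ and $r=\kappa/s$, we obtain
\[
f(x)=\int_0^{\kappa/E(x)}\frac{dr}{1+\alpha r}=E_\alpha^{-1}\Bigl(\frac{\kappa}{E_\beta(x)}\Bigr),
\]
which is (\ref{curve}).
\end{proof}

\section{Proof of the converse and of Theorem \ref{laws}}\label{sec4}

\subsection{Existence of the laws}\label{exist}

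Let $a,b,c>0$, and suppose that $b=1$ or that $f$ satisfies (\ref{curve}). We claim that
\begin{equation}\label{balance}
e^{-ax}\,Q(f(x))\,P(y)=e^{-cu}\,P(z)\,Q(v).
\end{equation}
The exponential factors on the two sides agree because $x+y=z$ and $f(x)=u+v$. This settles the case $b=1$. Now assume (\ref{curve}). From the definition of $E_\theta$,
\[
\frac{E_{-\theta}(t-s)}{E_{-\theta}(t)}=1-\frac{E_\theta(s)}{E_\theta(t)},\qquad 0<s<t.
\]
Using this twice, with (\ref{curve}) in the middle step, we get
\[
\frac{E_{-\beta}(y)}{E_{-\beta}(z)}
=1-\frac{E_\beta(x)}{E_\beta(z)}
=1-\frac{E_\alpha(f(z))}{E_\alpha(f(x))}
=\frac{E_{-\alpha}(v)}{E_{-\alpha}(f(x))}.
\]
Raising this to the power $b-1$ proves (\ref{balance}).

The function $P$ is integrable on $(0,\infty)$ exactly when $a,b>0$, and $Q$ exactly when $b,c>0$. Also
\[
\int_0^\infty|f'(x)|\,e^{-ax}Q(f(x))\,dx\le\int_0^\infty Q(t)\,dt .
\]
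So (\ref{lawXY}) defines a regular pair. By (\ref{joint}) and (\ref{balance}),
\[
p(u,v)\propto e^{-ax}Q(f(x))P(y)\,w(z)=|g'(u)|\,e^{-cu}P(g(u))\cdot Q(v).
\]
Hence $U$ and $V$ are independent, with the densities (\ref{lawUV}).

Under (\ref{curve}) we may take $b=2$. Then $p_Y(0+)=0$, so $Y$ is not exponential. This proves (ii)$\Rightarrow$(i) and completes the proof of Theorem~\ref{main}.\qed

\subsection{Uniqueness of the laws}

It remains to prove the necessity of (\ref{lawXY}) in Theorem~\ref{laws}. Let $f$ be an LWMY function with respect to a regular pair, and let $\phi,\psi$ be as in Lemma~\ref{lemkey}. We first show that $p_Y\propto P$ and $p_V\propto Q$ for some real $a,b,c$.

If $Y$ is exponential, then $\phi''=0$, and $\psi''=0$ by (\ref{key}). The assertion holds with $b=1$.

Otherwise $f$ satisfies (\ref{curve}), by Theorem~\ref{main}. Let $\phi_0,\psi_0$ be the log-densities of $Y$ and $V$ for a pair from Section~\ref{exist} with $b=2$, so that $\phi_0''=(\log E_{-\beta})''$ and $\psi_0''=(\log E_{-\alpha})''$. Lemma~\ref{lemdelay} applies to both pairs. By (\ref{nonper}), equation (\ref{delay}) determines $q$ from $w$ alone. Hence $\phi''/\phi_0''$ is a constant, which we call $b-1$. By (\ref{key}), $\psi''=(b-1)\psi_0''$ as well. Integrating twice gives the assertion.

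In both cases, integrability forces $a,b,c>0$. Finally, divide the identity
\[
p_X(x)\,p_Y(y)\,w(x)\,w(z)=p_U(u)\,p_V(v)
\]
by (\ref{balance}). We find that $p_X(x)w(x)e^{ax}/Q(f(x))$ equals a function of $z$ alone whenever $0<x<z$. It is therefore constant, and (\ref{lawXY}) follows.\qed

\begin{thebibliography}{9}

\bibitem{Gy} Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. Preprint, arXiv:2607.20646.

\bibitem{KP} Kiss, T. and P\'ales, Zs. (2017). On a functional equation related to two-variable weighted quasi-arithmetic means. arXiv:1706.09040.

\bibitem{KL} Koudou, A.E. and Ley, C. (2014). Characterizations of GIG laws: A survey. \emph{Probab. Surv.} \textbf{11} 161--176.

\bibitem{KV2} Koudou, A.E. and Vallois, P. (2011). Which distributions have the Matsumoto--Yor property? \emph{Electron. Commun. Probab.} \textbf{16} 556--566.

\bibitem{KV} Koudou, A.E. and Vallois, P. (2012). Independence properties of the Matsumoto--Yor type. \emph{Bernoulli} \textbf{18} 119--136. arXiv:1203.0381.

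\bibitem{LW} Letac, G. and Weso{\l}owski, J. (2000). An independence property for the product of GIG and gamma laws. \emph{Ann. Probab.} \textbf{28} 1371--1383.

\bibitem{MY} Matsumoto, H. and Yor, M. (2001). An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals. Part II: The role of the generalized inverse Gaussian laws. \emph{Nagoya Math. J.} \textbf{162} 65--86.

\bibitem{SU} Sasada, M. and Uozumi, R. (2024). Yang--Baxter maps and independence preserving property. \emph{Electron. J. Probab.} \textbf{29}, article 49, 1--21.

\end{thebibliography}

\end{document}
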